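\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ATLs}{\ensuremath{\mathrm{ATL}^*}}
\newcommand{\ATLsci}{\ensuremath{\mathrm{ATL}^*_{sc,i}}}
\newcommand{\SLii}{\ensuremath{\mathrm{SL}_{ii}}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\str}[1]{\langle\!\cdot #1\cdot\!\rangle}
\newcommand{\rel}[1]{(\!|#1|\!)}
\newcommand{\fv}{\mathrm{fv}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ran}{\mathrm{ran}}
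\newcommand{\mrg}{\mathrm{mrg}}

\title{Decidability of \ATLs{} with strategy context and imperfect
information on context-hierarchical instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking \ATLs{} with strategy context and imperfect information
(\ATLsci) is undecidable under synchronous perfect recall. Berthon, Maubert
and Murano proved it decidable on hierarchical instances, where inner
quantifiers observe at least as much as outer ones. Their condition compares
observations on all positions, whatever strategies the context contains. We
introduce a weaker condition, which only considers the plays that these
strategies allow, and call the instances that satisfy it
\emph{context-hierarchical}. For deterministic game structures and
deterministic strategies, we prove that these instances can be recognised and
that model checking is decidable on them. They strictly include the
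hierarchical instances, both of \ATLsci{} and of Strategy Logic with imperfect
information. They also include every \ATLsci{} instance with two agents in
total, whatever these agents observe. Finally, we consider classes of \ATLsci{}
instances specified by the allowed nestings of strategic operators and by a
preorder on observations, the set of moves being part of the input. Such a
class has a decidable model-checking problem if and only if all its instances
are context-hierarchical.
\end{abstract}

\section{Introduction}

Many requirements on multiagent systems say what some agents can achieve once
others have committed to a behaviour. Alternating-time Temporal Logic
(\ATLs)~\cite{AHK02} quantifies over the strategies of coalitions, and its
extension with \emph{strategy context}~\cite{LM15} keeps these strategies in
force while subformulas are evaluated. With perfect information, model checking
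is decidable for both logics. With imperfect information and perfect recall, it
is undecidable already without contexts~\cite{AHK02,DT11}.

The usual remedy is to order the agents by what they observe. Berthon, Maubert
and Murano~\cite{BMM17} proved that \ATLs{} with strategy context and imperfect
information (\ATLsci) can be model checked on \emph{hierarchical instances}. In
these instances the members of each coalition are totally ordered by their
observations, and agents quantified deeper in the formula observe at least as
much as those quantified above them. The same holds for Strategy Logic with
imperfect information (\SLii)~\cite{BMMRV21}.

This condition makes no use of the context. Yet a bound agent follows a fixed
strategy, and this removes uncertainty. If $b$ only observes the moves of $a$,
then once $a$ is bound, what $a$ has observed determines what $b$ has observed.
If all agents are bound, a single play remains. The difficulty is that a formula
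can replace or release strategies at any time, so the same strategy is tested in
several contexts, each with its own order on information.

\medskip\noindent\textbf{Our contribution.}
We work in the setting of~\cite{BMM17}: game structures are finite and
deterministic, strategies are deterministic, and agents have synchronous perfect
recall. We associate with each strategic subformula and each choice of
strategies a graph. Its vertices are sequences of observations, and its edges
indicate which decisions the subformula is able to compare. An instance is
\emph{context-hierarchical} if, roughly, two decisions of one strategy are never
connected through strategies quantified later. We prove the following.
\begin{itemize}
\item One can decide whether an instance is context-hierarchical, and model
checking is decidable on such instances (Theorem~\ref{thm-main}). They include
the hierarchical instances of \ATLsci{}, and those of \SLii{} with deterministic
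strategies (Corollary~\ref{cor-hier}).
\item If there are two agents in total, the whole of \ATLsci{} is decidable, with
no assumption on observations or on the nesting of quantifiers
(Corollary~\ref{cor-two}). The class also has instances with any number of
alternating quantifiers whose observations are pairwise incomparable
(Example~\ref{ex-pipe}).
\item Whether an instance is hierarchical depends only on how its strategic
operators are nested and on how its observations are ordered. We determine all
the decidable classes of \ATLsci{} instances that are specified by such data,
when the set of moves is part of the input. They are exactly those that contain
only context-hierarchical instances (Theorem~\ref{thm-exact}).
\end{itemize}

\noindent\textbf{Related work.}
The closest results are those of~\cite{BMM17,BMMRV21}, which extend the case
where all agents have the same observation~\cite{LMS15}. Public actions give
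another decidable case~\cite{BLMR17}. Hierarchies that change along a
play~\cite{BMB18} were used in~\cite{BMM17} for \ATLs{} without contexts. That
relaxation is independent of ours, and we do not subsume it.

The idea that fixing strategies reduces uncertainty comes from distributed
synthesis. It underlies the decidability of pipelines and of architectures
without information forks~\cite{PR90,KV01,FS05}, and it also appears
in~\cite{BKP11} and in the $A$-cast systems of~\cite{BBDM22}. These works
quantify over one strategy profile at a time. The fact that a complete profile
has a single outcome is used in~\cite{BMMRV21} to handle Nash equilibria. For
the existence of Nash equilibria, a gap between two and three players is
known~\cite{GPW18}.

Our proof uses the narrowing operation of Kupferman and Vardi~\cite{KV99}. It
removes strategies one by one, as variables are removed in constraint
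solving~\cite{Dec99}, and our condition is a variant of vertex
ranking~\cite{BDJ98}. The undecidability proof adapts the start signals of
Pnueli and Rosner~\cite{PR90}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec-prelim} collects tools from automata theory, and
Section~\ref{sec-logic} presents the logic. Section~\ref{sec-main} defines
context-hierarchical instances and proves the main theorem.
Section~\ref{sec-classes} derives its consequences and the classification.

\section{Preliminaries}\label{sec-prelim}

Alphabets are finite and nonempty. We write $\epsilon$ for the empty word and
$|w|$ for the length of $w$. Letters are numbered from $0$, and $w[0,i]$ is the
prefix of $w$ of length $i+1$.

\subsection{Automatic relations}

A relation on finite words is \emph{automatic} if it is recognised by a finite
automaton that reads its arguments in parallel, the shorter ones being padded.
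Automatic relations are effectively closed under Boolean operations and
projection, and their emptiness is decidable~\cite{BG00}.

\subsection{Infinite trees}

A \emph{tree} over $\Sigma$ is a prefix-closed subset of $\Sigma^*$ that
contains $\epsilon$. We interpret monadic second-order logic (MSO) on $\Sigma^*$
with one successor function per letter. A family of subsets of $\Sigma^*$ is
\emph{regular} if it is defined by an MSO formula with one free set variable.
Regular languages are MSO-definable sets of nodes. By Rabin's
theorem~\cite{Rab69}, one can therefore decide whether a given regular language
belongs to a given regular family.

The next statement is the narrowing theorem of~\cite{KV99}, combined with the
effective equivalence between MSO and alternating tree
automata~\cite{Rab69,MS95}.

\begin{theorem}[\cite{KV99}]\label{thm-narrow}
Let $\mathrm{pr}:(\Gamma\times\Sigma)^*\to\Sigma^*$ be the projection, and let
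$\cR$ be a regular family of subsets of $(\Gamma\times\Sigma)^*$. Then
$\{W\subseteq\Sigma^*\mid \mathrm{pr}^{-1}(W)\in\cR\}$ is effectively regular.
\end{theorem}

Let $Q\subseteq\Gamma\times\Sigma$. A \emph{$Q$-morphism} from a tree $U$ over
$\Gamma$ to a tree $W$ over $\Sigma$ is a map $f:U\to W$ such that
$f(\epsilon)=\epsilon$ and, for each $w\gamma\in U$, we have
$f(w\gamma)=f(w)\sigma$ for some $\sigma$ with $(\gamma,\sigma)\in Q$.

\begin{lemma}\label{lem-morph}
Let $\cR$ be a regular family of trees over $\Gamma$. The trees over $\Sigma$
that receive a $Q$-morphism from some member of $\cR$ form an effectively
regular family.
\end{lemma}

\begin{proof}
Call a \emph{section} a tree over $\Gamma\times\Sigma$ in which every node has,
for each $\gamma\in\Gamma$, exactly one child with first component $\gamma$. A
section is a copy of $\Gamma^*$ whose successor functions are definable. The
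graph of a morphism extends to a section. Hence a tree $W$ is in the family if
and only if there are a section $C$ and a set
$U\subseteq C\cap Q^*\cap\mathrm{pr}^{-1}(W)$ such that $U$, read in the copy
$C$, belongs to $\cR$. This is an MSO property of $\mathrm{pr}^{-1}(W)$, so
Theorem~\ref{thm-narrow} applies.
\end{proof}

\section{\ATLs{} with strategy context and imperfect information}
\label{sec-logic}

\subsection{Definitions}

Let $\Ag$ be a finite nonempty set of agents, and $\mathrm{Obs}\supseteq\Ag$ a
finite set of observation names. For \ATLsci{} we take $\mathrm{Obs}=\Ag$.

\begin{definition}
A \emph{game structure} is a tuple
$\cG=(V,M,\delta,\ell,(\sim_o)_{o\in\mathrm{Obs}})$. The sets $V$ of positions
and $M$ of moves are finite and nonempty, $\delta:V\times M^{\Ag}\to V$ is the
transition function, $\ell$ labels each position with a finite set of atomic
propositions, and each $\sim_o$ is an equivalence relation on $V$.
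\end{definition}

A \emph{play} is a nonempty, finite or infinite, sequence of positions in which
each step is a transition. We let $O_o=V/{\sim_o}$, and for $\rho\in V^*$ we let
$[\rho]_o\in O_o^*$ be the sequence of the classes of its letters. An
\emph{$o$-strategy} is a function $O_o^+\to M$. Equivalently, it is a function
$V^+\to M$ that is uniform for synchronous perfect recall.

A \emph{context} $\kappa$ gives strategies to some of the agents, who are said
to be \emph{bound}. An \emph{outcome} of $\kappa$ after a finite play $\rho$ is
an infinite play $\pi$ that extends $\rho$ and satisfies the following for all
$i\geq|\rho|-1$: we have $\pi_{i+1}=\delta(\pi_i,c)$ for some joint move $c$ in
which each bound agent plays what her strategy prescribes after $\pi[0,i]$. A
\emph{finite outcome} is a finite prefix of an outcome, of length at least
$|\rho|$.

\subsection{Syntax and semantics}

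The formulas of \ATLsci{} are given by
\[
\phi::=p\mid\neg\phi\mid\phi\vee\phi\mid\X\phi\mid\phi\U\phi
\mid\str{A}\phi\mid\rel{A}\phi\qquad(A\subseteq\Ag).
\]
They are evaluated at a time $i$ of an infinite play $\pi$, in a context
$\kappa$. Boolean and temporal operators, and the abbreviation $\G$, have their
usual meaning. The two \emph{strategic operators} are interpreted as follows.
\begin{itemize}
\item $\str{A}\psi$ holds if one can give each $a\in A$ a new $a$-strategy,
leaving the rest of $\kappa$ unchanged, so that in the resulting context $\psi$
holds at time $i$ of all its outcomes after $\pi[0,i]$.
\item $\rel{A}\psi$ holds if $\psi$ holds once the agents of $A$ are removed
from $\kappa$.
\end{itemize}
In a \emph{sentence}, every temporal operator is below some $\str{A}$. An
\emph{instance} $(\Phi,\cG,v)$ of the model-checking problem asks whether the
sentence $\Phi$ holds in the empty context at the start of the plays from $v$.

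\subsection{Formulas with explicit bindings}

We will need names for strategies. Each \emph{variable} $x$ comes with an
observation name, and we write $O_x$ and $[\rho]_x$ accordingly. An
\emph{assignment} $\chi$ maps variables to strategies for their observations. A
\emph{binding} $\beta$ is a partial map from agents to variables. It is
\emph{total} if its domain is $\Ag$, and \emph{partial} otherwise.

In an \emph{explicit formula}, the two strategic operators are replaced by
\emph{modalities} $\langle Y,\beta\rangle$, where $Y$ is a finite set of
variables. No variable is quantified twice on a branch of the syntax tree. For a
\emph{modal formula} $\phi=\langle Y,\beta\rangle\psi$ we let
\[
\var(\phi)=Y\cup\ran(\beta)\cup\fv(\psi)
\qquad\text{and}\qquad \fv(\phi)=\var(\phi)\setminus Y,
\]
where $\fv$ denotes free variables and is extended to the other operators by
union. Let $\chi$ be an assignment on $\fv(\phi)$. The formula $\phi$ holds at
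time $i$ of $\pi$ under $\chi$ if, for some extension $\chi'$ of $\chi$ to $Y$,
the formula $\psi$ holds under $\chi'$ at time $i$ of all outcomes of
$\chi'\circ\beta$ after $\pi[0,i]$. This depends only on $\rho=\pi[0,i]$ and
$\chi$, so we say that $\phi$ \emph{holds at $(\rho,\chi)$}. The
\emph{children} of $\phi$ are the maximal modal subformulas of $\psi$. An
explicit sentence has no free variable and no temporal operator outside
modalities.

An \ATLsci{} sentence is made explicit from the root downwards, starting with
the empty binding. The operator $\rel{A}$ removes $A$ from the current binding
and disappears. The operator $\str{A}$ binds each $a\in A$ to a fresh variable
with observation $a$, and becomes $\langle Y,\beta\rangle$, where $Y$ is the set
of these variables and $\beta$ is the updated binding. Truth is preserved,
because the context is $\chi\circ\beta$ at every step. In the resulting modal
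formulas, $\beta$ is injective and $\var(\phi)=\ran(\beta)$, so we may identify
$\var(\phi)$ with the set of bound agents.

Sentences of \SLii~\cite{BMMRV21} with deterministic strategies are treated in
the same way, once their variables are renamed apart. Binding and unbinding
operators update $\beta$, a quantifier on $x$ becomes
$\langle\{x\},\emptyset\rangle$, and $\mathbf{E}\psi$ becomes
$\neg\langle\emptyset,\beta\rangle\neg\psi$. From now on we identify sentences
of both logics with their explicit forms.

\section{Context-hierarchical instances}\label{sec-main}

\subsection{Definitions}

Fix a game structure $\cG$. A \emph{view} of a variable $x$ is a pair
$(x,\alpha)$ with $\alpha\in O_x^+$. It is a point where the strategy named $x$
takes a decision. The views of a word $\rho\in V^+$ are the pairs
$(x,[\rho]_x)$. Our graphs are undirected and have no loops, and paths do not
repeat vertices.

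\begin{definition}[Links]\label{def-links}
Let $\phi=\langle Y,\beta\rangle\psi$, let $\rho$ be a finite play, and let
$\chi$ be an assignment on $\var(\phi)$. The vertices of the graph
$L(\phi,\rho,\chi)$ are the views of the variables in $\var(\phi)$. Two distinct
views are adjacent if, for some finite outcome $\rho'$ of $\chi\circ\beta$
after $\rho$,
\begin{itemize}
\item[(L1)] both are views of $\rho'$, or
\item[(L2)] some child $\phi'$ of $\phi$ links them at
$(\rho',\chi|_{\fv(\phi')})$.
\end{itemize}
Let $\chi_0$ be an assignment on $\fv(\phi)$. We say that $\phi$ \emph{links}
two distinct views of free variables \emph{at $(\rho,\chi_0)$} if, for some
extension $\chi$ of $\chi_0$ to $Y$, they are joined in $L(\phi,\rho,\chi)$ by a
path whose inner vertices, if any, are views of variables in $Y$.
\end{definition}

The two notions are defined together, by induction on $\phi$.

\begin{definition}[Context-hierarchical instances]\label{def-ch}
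Let $\phi=\langle Y,\beta\rangle\psi$, and list $Y$ as $y_1,\dots,y_n$. The
views of $y_i$ have \emph{rank} $i$, and the views of free variables have rank
$0$. A \emph{leak} is a path between two distinct views of the same variable
whose inner vertices, if any, all have greater rank than its endpoints.

The formula $\phi$ is \emph{leak-free} in $\cG$ if $Y$ can be listed so that no
graph $L(\phi,\rho,\chi)$ contains a leak. An instance $(\Phi,\cG,v)$ is
\emph{context-hierarchical} if all modal subformulas of $\Phi$ are leak-free
in $\cG$.
\end{definition}

The simplest leak arises from two finite outcomes that $x$ can distinguish and a
later variable $y$ cannot. The two views of $x$ are then adjacent to the same
view of $y$. Plays that the strategies exclude create no edges.

\begin{theorem}\label{thm-main}
It is decidable whether an instance is context-hierarchical, and model checking
is decidable on context-hierarchical instances. This holds for all explicit
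sentences, hence for \ATLsci{} and for \SLii{} with deterministic strategies.
\end{theorem}

The proof occupies the remainder of this section. We first note that it suffices
to evaluate formulas at single positions. For $\rho\in V^*$, define the
assignment $\chi^\rho$ by $\chi^\rho(x)(\alpha)=\chi(x)([\rho]_x\alpha)$.

\begin{lemma}\label{lem-shift}
Let $\rho\rho'$ be a finite play with $\rho'\neq\epsilon$. A modal formula
$\phi$ holds at $(\rho\rho',\chi_0)$ if and only if it holds at
$(\rho',\chi_0^\rho)$. The edges of $L(\phi,\rho\rho',\chi)$ are obtained from
those of $L(\phi,\rho',\chi^\rho)$ by replacing each view $(x,\alpha)$ with
$(x,[\rho]_x\alpha)$. The same holds for the pairs of views that $\phi$ links.
\end{lemma}

\begin{proof}
Prefixing with $\rho$ is a bijection from the outcomes of $\chi^\rho\circ\beta$
after $\rho'$ to those of $\chi\circ\beta$ after $\rho\rho'$. Moreover, every
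assignment on $Y$ has the form $\chi^\rho$, since a strategy can ignore its first
$|\rho|$ observations. All claims follow by induction on the formula.
\end{proof}

\subsection{Eliminating one strategy}

We represent requirements on strategies by trees. Let $Z$ be a finite set of
variables. A \emph{letter} over $Z$ is a partial function $\lambda$ on $Z$,
possibly empty, with $\lambda(x)\in O_x\times M$. A \emph{trace} is a finite
word of letters whose domains form a non-increasing sequence. The \emph{record}
$w_x$ of $x$ in a trace $w=\lambda_0\lambda_1\cdots$ is the word
$\lambda_0(x)\lambda_1(x)\cdots$, continued as long as it is defined. A trace is
determined by its length and its records.

A variable $x$ is \emph{live} in $w$ if $|w_x|=|w|>0$. In this case the
observations in $w_x$ form a view of $x$, which we call a \emph{view of $w$}. An
assignment $\chi$ \emph{meets} $w$ if each record
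$w_x=(o_0,m_0)(o_1,m_1)\cdots$ satisfies $m_t=\chi(x)(o_0\cdots o_t)$ for all
$t$. For a set $S$ of traces, $S[\chi]$ is the set of those that $\chi$ meets. A
\emph{demand} is a tree whose nodes are traces, and $\chi$ meets a demand if it
meets all its nodes.

Let $y\in Z$ and $r\geq0$. A trace $w$ can be \emph{$y$-merged} with traces
$w^1,\dots,w^r$ if
\begin{itemize}
\item[(M1)] for each $j$, the variable $y$ is live in $w^j$ and $w^j_y$ is a
prefix of $w_y$, and
\item[(M2)] for each $x\in Z$, the records $w_x,w^1_x,\dots,w^r_x$ are pairwise
comparable in the prefix order.
\end{itemize}
The \emph{merge} is then the trace of length $|w|$ that has, for each $x$, the
longest of these records. It exists because (M1) gives $|w^j|\leq|w|$. The same
merge can always be obtained with at most $|Z|$ of the traces $w^j$.

For a demand $U$, let $\mrg_y(U)$ be the set of all $y$-merges of traces of $U$,
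with $y$ erased from their letters. It is a demand over $Z\setminus\{y\}$,
because truncating all arguments to a given length truncates the merge.

A demand $U$ is \emph{$y$-coherent} if any two of its traces that share a view
of $y$ have the same record for every variable that is live in both.

\begin{lemma}\label{lem-merge}
For traces of a $y$-coherent demand, (M1) implies (M2).
\end{lemma}

\begin{proof}
Take two of the arguments and a variable $x$. Let $s$ be the length of the
shorter of their two $x$-records, and assume $s>0$. At least one of the two
arguments is some $w^j$, so $s\leq|w^j|\leq|w_y|$. Hence $x$ and $y$ are live in
both prefixes of length $s$, and these prefixes share their view of $y$. By
coherence they have the same $x$-record.
\end{proof}

\begin{lemma}[Elimination]\label{lem-elim}
Given a regular family $\cR$ of demands over $Z$ and a variable $y\in Z$, one
can compute a regular family $\cR'$ of demands over $Z\setminus\{y\}$ such that:
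\begin{enumerate}
\item every assignment on $Z\setminus\{y\}$ that meets a member of $\cR'$ has an
extension to $y$ that meets a member of $\cR$;
\item if $U\in\cR$ is $y$-coherent, then $\mrg_y(U)\in\cR'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a demand \emph{$y$-deterministic} if it has no two distinct nodes
$w\lambda$ and $w\lambda'$ such that $\lambda(y)$ and $\lambda'(y)$ are defined
and carry the same observation. This is an MSO property. Let $Q$ be the set of
pairs $(\lambda,\lambda')$ such that $\lambda'$ extends $\lambda$ as a partial
function.

We put a demand $W$ in $\cR'$ if there are $U\in\cR$, a $y$-deterministic demand
$U'$ and a $Q$-morphism from $U$ to $U'$, such that erasing $y$ maps $U'$ into
$W$. The family $\cR'$ is effectively regular by two applications of
Lemma~\ref{lem-morph}, the first with $Q$ and the second with the graph of the
erasing map on letters.

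(1) Let $\chi$ meet $W$, and let $U$ and $U'$ be as above. By induction on
length, each view of $y$ is a view of at most one trace of $U'$. Let $y$ play, at
each such view, the last move of its record in that trace. This extends $\chi$
to an assignment that meets $U'$. Each record of a trace of $U$ is a prefix of
the corresponding record of its image, so the extension meets $U$.

(2) For $w\in U$, let $N(w)$ be the finite set of traces $w'\in U$ in which $y$
is live and $w'_y$ is a prefix of $w_y$. Let $f(w)$ be the merge of $w$ with all
traces of $N(w)$, which exists by Lemma~\ref{lem-merge}.

Let $w\lambda\in U$. We have $N(w)\subseteq N(w\lambda)$, and every nonempty
prefix of length at most $|w|$ of a trace in $N(w\lambda)$ belongs to $N(w)$. It
follows that $f(w\lambda)=f(w)\lambda'$ for a letter $\lambda'$, and $\lambda'$
extends $\lambda$. Thus $f$ is a $Q$-morphism onto the demand $U'=f(U)$.

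The $y$-record of $f(w)$ is $w_y$. If $y$ is live in $w$, then $w\in N(w)$, so
$f(w)$ depends only on $w_y$. By coherence it depends only on the view of $y$ in
$w$. Hence $U'$ is $y$-deterministic. Finally, erasing $y$ maps $U'$ into
$\mrg_y(U)$.
\end{proof}

\subsection{Model checking context-hierarchical instances}

Lemma~\ref{lem-elim} handles existential quantification. To handle negation as
well, we compute a set of traces that covers all the decisions on which a
formula may depend. A \emph{support} is a demand that is a regular language and
is closed under changing the moves in the last letter of a trace.

We say that some traces are \emph{$Y$-compatible} if their records for the
variables of $Y$ are all met by one assignment on $Y$. This means that whenever
two records of some $y\in Y$ have the same observations up to some time, they
have the same move at that time. For a fixed number of traces, this relation is
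automatic.

\begin{proposition}\label{prop-main}
Let $\phi$ be a modal formula whose modal subformulas, $\phi$ included, are
leak-free in $\cG$. For each position $v$, one can compute a support
$S_{\phi,v}$ over $\fv(\phi)$ and a regular family $\cR_{\phi,v}$ such that, for
every assignment $\chi_0$ on $\fv(\phi)$:
\begin{enumerate}
\item[(a)] $\phi$ holds at $(v,\chi_0)$ if and only if
$S_{\phi,v}[\chi_0]\in\cR_{\phi,v}$;
\item[(b)] $\phi$ links two distinct views at $(v,\chi_0)$ if and only if they
are views of a common trace of $S_{\phi,v}[\chi_0]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $\phi=\langle Y,\beta\rangle\psi$. Let $Z=\var(\phi)$, and
let $y_1,\dots,y_n$ be a listing of $Y$ without leaks. Below, $\chi$ ranges over
assignments on $Z$.

\medskip\noindent\emph{Step 1: the traces of the body.}
A word $\lambda_0\cdots\lambda_t$ of letters with domain $Z$ \emph{describes} a
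play $v_0\cdots v_t$ if two conditions hold. First, the observations in
$\lambda_s$ are those of $v_s$, for all $s\leq t$. Second, for all $s<t$ we have
$v_{s+1}=\delta(v_s,c)$ for some joint move $c$ in which each $a\in\dom(\beta)$
plays the move in $\lambda_s(\beta(a))$. We use the same term for infinite
words. Let $E$ consist of $\epsilon$ and, whenever $\lambda_0\cdots\lambda_t$
describes a play $v_0\cdots v_t$ with $v_0=v$, of the traces
\[
\lambda_0\cdots\lambda_t\qquad\text{and}\qquad
\lambda_0\cdots\lambda_{t-1}w'\quad
\text{for all children $\phi'$ and all $w'\in S_{\phi',v_t}$.}
\]
The set $E$ is a support. It is regular because an automaton can guess the play,
and its two closure properties follow from the definition and from those of the
sets $S_{\phi',v_t}$.

The plays from $v$ that are described by a trace met by $\chi$ are exactly the
finite outcomes of $\chi\circ\beta$ after $v$. Also, $\chi$ meets
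$\lambda_0\cdots\lambda_{t-1}w'$ if and only if it meets
$\lambda_0\cdots\lambda_{t-1}$ and $\chi^{v_0\cdots v_{t-1}}$ meets $w'$. In that
case $v_0\cdots v_t$ is a finite outcome, as the moves in $\lambda_t$ play no
role. By Lemma~\ref{lem-shift} and (b) for the children, the two kinds of traces
account for (L1) and (L2) respectively. Therefore:
\begin{equation}\label{eq-edges}
\parbox{0.85\textwidth}{two distinct views are adjacent in $L(\phi,v,\chi)$ if
and only if they are views of a common trace of $E[\chi]$.}
\end{equation}

\medskip\noindent\emph{Step 2: the body as a regular family.}
Call a demand $W\subseteq E$ \emph{full} if, whenever $w\in W$ and
$w\lambda\in E$, there is $w\lambda'\in W$ such that $\lambda'$ differs from
$\lambda$ at most in its moves. Since $E$ is a support, $E[\chi]$ is full.
Conversely, if $\chi$ meets a full demand $W$, then $W=E[\chi]$. Indeed, if
$w\lambda\in E[\chi]$ and $w\in W$, then $\chi$ meets both $w\lambda$ and the
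trace $w\lambda'$ given by fullness, so $\lambda'=\lambda$.

Let $\cR_n$ be the family of full demands $W$ with the following property. For
every infinite branch $\lambda_0\lambda_1\cdots$ of $W$ and every play $\pi$ from
$v$ that it describes, $\pi$ satisfies $\psi$, read as a linear-time formula in
which a child $\phi'$ is true at time $t$ when
\[
\{w'\in S_{\phi',\pi_t}\mid\lambda_0\cdots\lambda_{t-1}w'\in W\}
\in\cR_{\phi',\pi_t}.
\]
This is expressible in MSO: the play is coded by a labelling of the branch, and
the formula for $\cR_{\phi',\pi_t}$ is relativised to the words over the letters
of $\fv(\phi')$ below the node $\lambda_0\cdots\lambda_{t-1}$.

When $W=E[\chi]$, the plays $\pi$ are the outcomes of $\chi\circ\beta$ after $v$,
and the displayed set is $S_{\phi',\pi_t}[\chi^{\pi_0\cdots\pi_{t-1}}]$. By
Lemma~\ref{lem-shift} and (a) for the children,
\begin{equation}\label{eq-body}
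\parbox{0.85\textwidth}{$E[\chi]\in\cR_n$ if and only if all outcomes of
$\chi\circ\beta$ after $v$ satisfy $\psi$ under $\chi$.}
\end{equation}

\medskip\noindent\emph{Step 3: eliminating $y_n,\dots,y_1$.}
For $i=n,\dots,1$, let $\cR_{i-1}$ be the family that Lemma~\ref{lem-elim} gives
for $\cR_i$ and $y_i$. Let
\[
W_n(\chi)=E[\chi]\qquad\text{and}\qquad W_{i-1}(\chi)=\mrg_{y_i}(W_i(\chi)).
\]
Merging creates no new record, so $\chi$ meets all these demands. We prove the
following by downward induction on $i$.
\begin{itemize}
\item[$(*_i)$] Two distinct views of rank at most $i$ are views of a common
trace of $W_i(\chi)$ if and only if they are joined in $L(\phi,v,\chi)$ by a path
whose inner vertices have rank greater than $i$.
\end{itemize}
Statement $(*_n)$ is~\eqref{eq-edges}. Assume $(*_i)$ with $i\geq1$.

We first show that $W_i(\chi)$ is $y_i$-coherent. Suppose that two of its traces
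share a view $q$ of $y_i$, and have distinct views $p$ and $p'$ of some variable.
These views have rank less than $i$. By $(*_i)$ there is a walk from $p$ to $p'$
through $q$ whose inner vertices have rank at least $i$. It contains a leak,
which is impossible. So the two traces have the same view of each variable that
is live in both. As $\chi$ meets both traces, the records are equal too.

Now take two distinct views of a trace of $W_{i-1}(\chi)$. Each is a view of an
argument of the merge that has the same length as the merge. If they come from
the same argument, $(*_i)$ gives the required path. Otherwise, (M1) implies that
the two arguments share a view of $y_i$, and we apply $(*_i)$ twice.

Conversely, take a path between views $p$ and $p'$ of rank less than $i$ whose
inner vertices have rank at least $i$. It has at most one vertex of rank $i$,
because two successive ones would be the endpoints of a leak. If it has none,
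then $p$ and $p'$ are views of a trace of $W_i(\chi)$, and we take the merge with
$r=0$. If it has one, say $q$, then $W_i(\chi)$ has a trace with views $p,q$ and
a trace with views $q,p'$. By coherence and Lemma~\ref{lem-merge} they can be
merged, and the merge has views $p$ and $p'$. This proves $(*_{i-1})$.

\medskip\noindent\emph{Step 4: the support.}
Let $S_{\phi,v}$ be the set of traces that are obtained from $Y$-compatible
traces of $E$ by $n$ layers of merges. The layers use $y_n,\dots,y_1$ in this
order, each layer erases its variable, and each merge has at most $|Z|+1$
arguments. At most $(|Z|+1)^n$ traces of $E$ are involved, and merging is an
automatic relation. Hence $S_{\phi,v}$ is effectively regular.

The set $S_{\phi,v}$ is prefix-closed, as one sees by truncating all the traces
involved. To change the last move of a live variable $x$ in $w\in S_{\phi,v}$,
make the same change in each trace involved whose $x$-record has length $|w|$.
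This preserves membership in $E$ and the conditions for merging. It also
preserves $Y$-compatibility, since $x\notin Y$. So $S_{\phi,v}$ is a support.

We claim that
\begin{equation}\label{eq-union}
S_{\phi,v}[\chi_0]=\bigcup_{\chi\text{ extends }\chi_0}W_0(\chi).
\end{equation}
The inclusion from right to left holds because traces of $E[\chi]$ are
$Y$-compatible. For the converse, let $w\in S_{\phi,v}[\chi_0]$, and consider
traces of $E$ from which it is obtained. Their records for free variables are
prefixes of the records of $w$, so $\chi_0$ meets these records. By
$Y$-compatibility, some extension $\chi$ of $\chi_0$ meets all these traces. Then
$w\in W_0(\chi)$.

Statement (b) follows from~\eqref{eq-union} and $(*_0)$.

\medskip\noindent\emph{Step 5: correctness.}
Let $\cR_{\phi,v}$ be the family of demands that include a member of $\cR_0$.

Suppose that $\phi$ holds at $(v,\chi_0)$, with witness $\chi$. Then
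$W_n(\chi)\in\cR_n$ by~\eqref{eq-body}. Each $W_i(\chi)$ with $i\geq1$ is
$y_i$-coherent, so Lemma~\ref{lem-elim}(2) gives $W_0(\chi)\in\cR_0$.
By~\eqref{eq-union}, $S_{\phi,v}[\chi_0]\in\cR_{\phi,v}$.

Conversely, suppose that $S_{\phi,v}[\chi_0]\in\cR_{\phi,v}$. Then $\chi_0$ meets
a member of $\cR_0$. By Lemma~\ref{lem-elim}(1), some extension $\chi$ of
$\chi_0$ meets a member of $\cR_n$. That member is full, so it equals $E[\chi]$.
By~\eqref{eq-body}, $\phi$ holds at $(v,\chi_0)$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We test the modal subformulas from the innermost to the outermost. Suppose that
those strictly below $\phi$ are leak-free, with known listings. Step~1 of the
previous proof uses nothing more, so for each position $v$ we can compute the set
$E$, and~\eqref{eq-edges} holds.

Fix a listing $y_1,\dots,y_n$. By Lemma~\ref{lem-shift}, it suffices to look for
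leaks in the graphs $L(\phi,v,\chi)$ with $v\in V$. A path that contains no leak
and whose ranks are at least $i\geq1$ has at most one vertex of rank $i$. By
downward induction on $i$, it has fewer than $2^{n-i+1}$ vertices. This applies
to the inner vertices of a shortest leak, which therefore has at most $2^n$
edges.

By~\eqref{eq-edges}, a leak exists for some $\chi$ if and only if there is a
sequence of at most $2^n$ traces of $E$ such that:
\begin{itemize}
\item the traces are $\var(\phi)$-compatible;
\item the first and the last trace have distinct views of some variable $x$;
\item any two consecutive traces share a view whose rank is greater than that of
the views of $x$.
\end{itemize}
These conditions are automatic, so the existence of such a sequence is
decidable. By trying all listings, we decide whether $\phi$ is leak-free, and we
find a suitable listing if it is.

Now let $(\Phi,\cG,v)$ be context-hierarchical. The sentence $\Phi$ is a Boolean
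combination of atomic propositions and of modal formulas $\phi$ without free
variables. By Proposition~\ref{prop-main}, such a formula holds at $v$ if and
only if the regular language $S_{\phi,v}$ belongs to the regular family
$\cR_{\phi,v}$. This is decidable.
\end{proof}

No elementary algorithm exists. By Corollary~\ref{cor-hier} below, the class
contains all instances with perfect information, for which the problem is
nonelementary~\cite{LM15}.

\section{Classes of context-hierarchical instances}\label{sec-classes}

\subsection{Hierarchies on outcomes}

Let $a,b\in B\subseteq\Ag$. We write $b\sqsubseteq_B a$ if, for every position
$v$ and every choice of strategies for the agents of $B$, any two finite outcomes
$\rho,\rho'$ after $v$ with $[\rho]_a=[\rho']_a$ satisfy $[\rho]_b=[\rho']_b$.

Consider an occurrence of $\str{A}$ in an \ATLsci{} sentence, and let
$B\supseteq A$ be the set of agents bound just after it. We say that this
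occurrence \emph{inherits} the agents of $B\setminus A$.

\begin{proposition}\label{prop-outcomes}
An \ATLsci{} instance is context-hierarchical if every occurrence of an operator
$\str{A}$, with set of bound agents $B$, satisfies the following:
\begin{enumerate}
\item $\sqsubseteq_B$ is a total preorder on $A$, and $b\sqsubseteq_B a$ for all
$b\in B\setminus A$ and $a\in A$;
\item each of its children inherits either all of $B$ or at most one agent.
\end{enumerate}
\end{proposition}

\begin{proof}
List each coalition in increasing order for $\sqsubseteq_B$. We show by induction
on $\phi$ that $\phi$ is leak-free, and that any two views it links are views of
one of its finite outcomes.

By the induction hypothesis, a child that inherits at most one agent links no
views. If a child inherits all of $B$, its finite outcomes are finite outcomes
for $\phi$. So every edge of $L(\phi,\rho,\chi)$ satisfies (L1).

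Take a path that starts at a view of an agent $b$ and whose inner vertices have
greater rank than this view. Its edges come from finite outcomes
$\rho_1,\dots,\rho_k$. Any two consecutive ones have the same view for some agent
$a$ with $b\sqsubseteq_B a$. After shifting to the last position of $\rho$, we
see that they have the same view for $b$. Both endpoints of the path are thus
views of $\rho_k$. In particular they are not distinct views of one variable.
Both claims follow.
\end{proof}

\begin{corollary}\label{cor-two}
Model checking \ATLsci{} is decidable on deterministic game structures with two
agents in total, for arbitrary observations and arbitrary sentences.
\end{corollary}

\begin{proof}
Condition (2) always holds when there are two agents. Condition (1) is trivial if
$|B|\leq1$. If $|B|=2$, all agents are bound, so there is only one finite outcome
of each length, and $\sqsubseteq_B$ relates all pairs.
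\end{proof}

The same argument allows any number of further agents, provided that the sentence
quantifies only over two agents $a$ and $b$, and that
$a\sqsubseteq_{\{a,b\}}b$ and $b\sqsubseteq_{\{a,b\}}a$. This is the case when
both $a$ and $b$ observe all the moves of the further agents.

\begin{example}\label{ex-pipe}
Take agents $a_0,\dots,a_n$ and at least two moves. Let a position be the last
joint move, and for $i\geq1$ let $a_i$ observe only the move of $a_{i-1}$. For
$B=\{a_i,\dots,a_n\}$, the view of $a_i$ determines her moves, hence the view of
$a_{i+1}$, and so on. Thus $a_j\sqsubseteq_B a_i$ for all $j\geq i$. By
Proposition~\ref{prop-outcomes}, every sentence
\[
\str{a_n}\G\neg\str{a_{n-1}}\G\neg\cdots\str{a_1}\psi
\]
with $\psi$ linear-time gives a context-hierarchical instance. However, if all
plays are taken into account, the information sets of $a_1,\dots,a_n$ are
pairwise incomparable after every round. For $n\geq2$, this structure has neither
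static, dynamic nor recurring hierarchical information in the sense
of~\cite{BMB18}.
\end{example}

\subsection{Hierarchies on observations}

Let $\preceq$ be a preorder on observation names, and extend it to variables. A
game structure \emph{respects} $\preceq$ if $o\preceq o'$ implies
${\sim_{o'}}\subseteq{\sim_o}$.

An occurrence of a modality $\langle\emptyset,\beta\rangle$ is \emph{idle} if
$\beta$ is total and is also the binding of the closest modality above it. The
\emph{proper children} of $\phi=\langle Y,\beta\rangle\psi$ are the maximal
non-idle modal subformulas of $\psi$. We define a finite graph $H_\phi$ on
$\var(\phi)$. If $\beta$ is partial, $H_\phi$ is complete. If $\beta$ is total,
two variables are adjacent when both are free in the same proper child.

\begin{definition}
An \emph{obstruction} at $\phi$ is a path $x=z_0,z_1,\dots,z_k=y$ in $H_\phi$
such that $z_1,\dots,z_k\in Y$, such that $x\preceq z_j$ for all $j<k$ but
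$x\not\preceq y$, and such that one of the following holds:
\begin{itemize}
\item $x\in\fv(\phi)$, in which case we call it an \emph{inversion};
\item $x\in Y$ and $y\not\preceq x$, in which case we call it a \emph{fork}.
\end{itemize}
\end{definition}

Obstructions can be found in polynomial time by a graph search.

\begin{proposition}\label{prop-obs}
If $\Phi$ has no obstruction and $\cG$ respects $\preceq$, then $(\Phi,\cG,v)$ is
context-hierarchical.
\end{proposition}

\begin{proof}
List each set $Y$ so that strictly smaller variables come first. Two views are
\emph{consistent} if they are views of a common word of $V^+$, which need not be
a play. Consistent views of the same variable are equal. It therefore suffices to
prove the following by induction on $\phi$: if the inner vertices of a path
$p_0\cdots p_k$ in $L(\phi,\rho,\chi)$ have greater rank than both endpoints,
then $p_0$ and $p_k$ are consistent.

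By the induction hypothesis, children only link consistent views. So for each
$j$, the views $p_{j-1}$ and $p_j$ are views of some word $u_j$, and they belong
to distinct variables. Call an edge \emph{ordinary} if its two variables are
adjacent in $H_\phi$. If $\beta$ is partial, all edges are ordinary. If $\beta$
is total, there is a single finite outcome $\rho^*$ of the same length as the
views on the path. Idle modalities keep this outcome and merely pass on their own
edges. Hence every edge that is not ordinary joins two views of $\rho^*$.

Let $x$ be the variable of $p_0$, and let $j\leq k$ be maximal such that the
first $j$ edges are ordinary. We claim that every inner vertex among
$p_1,\dots,p_j$ belongs to a variable $z$ with $x\preceq z$. Otherwise, take the
first one for which this fails. If $x\in Y$, then $z\not\preceq x$, since $z$ is
listed after $x$. The corresponding walk from $x$ to $z$ in $H_\phi$ then
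contains an obstruction, whether $x$ is free or not. This proves the claim, and
so $u_1,\dots,u_j$ all have $p_0$ as their view of $x$.

If $j=k$, then $p_0$ and $p_k$ are views of $u_k$. If $j<k$, then $p_j$ is a view
of $\rho^*$, and by the claim so is $p_0$. The symmetric argument shows that
$p_k$ is a view of $\rho^*$.
\end{proof}

\begin{corollary}\label{cor-hier}
The hierarchical instances of \ATLsci~\cite{BMM17}, and those of
\SLii~\cite{BMMRV21} with deterministic strategies, are context-hierarchical.
\end{corollary}

\begin{proof}
Let $o\preceq o'$ mean that ${\sim_{o'}}\subseteq{\sim_o}$ in the given
structure. In a hierarchical instance, each set $Y$ is totally preordered, and
every variable quantified above it is below all its members for $\preceq$. So
there is no fork and no inversion.
\end{proof}

The inclusion is strict, by Corollary~\ref{cor-two} or Example~\ref{ex-pipe}.

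\subsection{The decidable classes}

The \emph{nesting words} of an \ATLsci{} sentence are the sequences of strategic
operators that are met on the way from the root of its syntax tree to some node.
Let $P$ be a set of such words, and $\preceq$ a preorder on $\Ag$. We let
$\mathcal{C}(P,\preceq)$ be the class of instances whose sentence has all its
nesting words in $P$ and whose game structure, with any set of moves, respects
$\preceq$. The class of hierarchical instances is a union of classes of this
form. We say that model checking is decidable on a class if some algorithm
answers correctly on all its instances.

\begin{theorem}\label{thm-exact}
For all $P$ and $\preceq$, the following are equivalent:
\begin{enumerate}
\item model checking is decidable on $\mathcal{C}(P,\preceq)$;
\item no sentence whose nesting words are all in $P$ has an obstruction for
$\preceq$;
\item all instances in $\mathcal{C}(P,\preceq)$ are context-hierarchical.
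\end{enumerate}
\end{theorem}

Proposition~\ref{prop-obs} shows that (2) implies (3), and
Theorem~\ref{thm-main} shows that (3) implies (1). The next proposition gives the
remaining implication.

\begin{proposition}
Let $\Phi$ be an \ATLsci{} sentence with an obstruction for $\preceq$. There is a
sentence $\Phi'$, whose nesting words are all nesting words of $\Phi$, such that
model checking the fixed sentence $\Phi'$ is undecidable on the game structures
that respect $\preceq$.
\end{proposition}

\begin{proof}
Let $x=z_0,\dots,z_k=y$ be an obstruction at $\phi=\str{A}\psi$, where we identify
variables with agents. If the binding of $\phi$ is partial, then $H_\phi$ is
complete, and we take $k=1$.

We reduce from the domino problem~\cite{Ber66}. Given a finite set $T$ of tiles
and relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, it asks whether there is
$f:\mathbb{N}^2\to T$ such that $(f(i,t),f(i+1,t))\in\mathit{Hor}$ and
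$(f(i,t),f(i,t+1))\in\mathit{Ver}$ for all $i$ and $t$. By K\"onig's lemma, such a
tiling exists if and only if arbitrarily large squares can be tiled.

\medskip\noindent\emph{The game structure.}
A move consists of a tile and a bit. A round is \emph{active} if the sum of the
bits of all agents is odd. An unbound agent can thus make any round active or
inactive. A position stores the parity of the time, the tiles played in the last
two rounds, and a \emph{phase}, which is initially $0$. An active round leads
from phase $0$ to phase $1$, and an inactive round leads from phase $1$ to phase
$2$. In all other cases the phase is unchanged. An \emph{$n$-play} is a play from
the initial position that enters phase $2$ at time $n$.

There are two signals. The signal $s$ is on in phase $2$ at even times. For a
fork, the signal $s'$ is on in phase $2$ at odd times. For an inversion, $s'$ is
never on. An agent $a$ observes $s$ if $x\preceq a$, observes $s'$ if
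$y\preceq a$, and observes nothing else. This structure respects $\preceq$, and
it has the following properties.
\begin{itemize}
\item For each $n$, no agent can distinguish two $n$-plays.
\item The agents $z_0,\dots,z_{k-1}$ observe $s$, which on an $n$-play first comes
on at time $2\lceil n/2\rceil$.
\item Agent $x$ cannot distinguish $(2i+1)$-plays from $(2i+2)$-plays.
\item Agent $y$ cannot distinguish $2i$-plays from $(2i+1)$-plays. For a fork, she
first sees $s'$ on these plays at time $2i+1$.
\end{itemize}
The propositions $q_0,q_1,q_2$ and $\mathit{even}$ give the phase and the parity.
The proposition $\mathit{eq}_j$ says that the last tiles of $z_{j-1}$ and $z_j$ are
equal. The proposition $\mathit{hor}$ says that the last tiles of $y$ and
$z_{k-1}$, in this order, are in $\mathit{Hor}$. The proposition $\mathit{ver}$
says that the last two tiles of $y$, in chronological order, are in
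$\mathit{Ver}$.

\medskip\noindent\emph{The sentence.}
Let $\mathit{leave}=q_1\wedge\X q_2$. It holds at time $n-1$ exactly on
$n$-plays. Let $\tau_j=\X^4\G\,\mathit{eq}_j$ for $1\leq j<k$, and
\[
\tau_k=\X^4\G\,\mathit{ver}\wedge(\neg\mathit{even}\to\X^4\G\,\mathit{eq}_k)
\wedge(\mathit{even}\to\X^4\G\,\mathit{hor}).
\]
Let $\mathbf{O}\xi$ stand for $\X\G\xi$ for a fork, and for $\X\xi\wedge\X\X\xi$
for an inversion. If the binding of $\phi$ is partial, let
\[
\phi'=\str{A}\mathbf{O}(\mathit{leave}\to\tau_1).
\]
If it is total, choose for each $j$ a proper child that inherits $z_{j-1}$ and
$z_j$. Let $\omega_j$ be the sequence of strategic operators that starts just below
$\phi$ and ends with the operator of this child. Let $\phi_j$ be
$\omega_j(\mathit{leave}\to\tau_j)$ if the binding of this child is partial, and
$\omega_j(\mathit{leave}\wedge\tau_j)$ if it is total. Then let
\[
\phi'=\str{A}\mathbf{O}(q_1\wedge\phi_1\wedge\dots\wedge\phi_k).
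\]

Let $\omega$ be the sequence of strategic operators above $\phi$ in $\Phi$. For a
fork, let $\Phi'=\omega\phi'$. For an inversion, $\omega$ contains the quantifier
that binds $x$. Write $\omega=\omega'\omega''$, where $\omega'$ ends with the last
quantifier of $\omega$. Let $\Phi'$ be
\[
\omega'\G\big((q_0\wedge\mathit{even})\to\omega''\phi'\big)
\qquad\text{or}\qquad
\omega'\G\big(q_0\wedge(\mathit{even}\to\omega''\phi')\big),
\]
according to whether the binding of that last quantifier is partial or total. In
all cases $\Phi'$ does not depend on the tiles, and its nesting words are nesting
words of $\Phi$.

\medskip\noindent\emph{From a tiling to strategies.}
Let $f$ be a tiling. All quantifiers of $\Phi'$ occur positively, so we only have
to provide witnesses. At time $t$, the strategies of $z_0,\dots,z_{k-1}$ play the
tile $f(i,t)$ if $s$ first came on at time $2i\leq t$. For a fork, $y$ plays
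$f(i,t)$ if $s'$ first came on at time $2i+1\leq t$. For an inversion, when
$\phi'$ is evaluated at time $2i-2$, we choose for $y$ the strategy that plays
$f(i,t)$ at every time $t$. In that case $\mathbf{O}$ restricts the tests to
$2i$-plays and $(2i+1)$-plays. All remaining choices are one fixed tile.

The strategy chosen for $y$ in $\phi'$ always plays the bit $1$. All other
strategies chosen in $\omega$ or by the quantifier of $\phi'$ always play $0$. So
a total binding above $\phi'$ keeps the phase at $0$, and a total binding at
$\phi'$ brings it to $1$ and keeps it there. A proper child with a total binding
is not idle, so its coalition is nonempty. Its members choose constant bits that
make all rounds inactive, which ensures $\mathit{leave}$.

On each tested $n$-play and at each time $t\geq n+1$, the strategies of
$z_0,\dots,z_{k-1}$ prescribe $f(\lceil n/2\rceil,t)$, and that of $y$ prescribes
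$f(\lfloor n/2\rfloor,t)$. When evaluated at time $n-1$, the formula $\tau_j$ only
concerns tiles played at such times, by two agents who follow these strategies.
So all tests succeed, and $\Phi'$ holds.

\medskip\noindent\emph{From strategies to a tiling.}
Suppose that $\Phi'$ holds. Fix witnesses for the quantifiers of $\omega$ and, for
a fork, for the quantifier of $\phi'$. This fixes the strategy of $x$. For
$i\geq1$, let $f(i,t)$ be the tile that it prescribes at time $t$ on $2i$-plays.
On $(2i+1)$-plays it then prescribes $f(i+1,t)$.

Fix $i\geq1$. For an inversion, $\phi'$ holds at time $2i-2$ after some finite
play that ends in phase $0$, because either $\Phi'$ requires phase $0$ or an
unbound agent can maintain it. Fix witnesses for $\phi'$ at that point. For both
kinds of obstruction, the strategy of $y$ prescribes the same tile $g(t)$ at time
$t$ on all $2i$-plays and $(2i+1)$-plays.

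Let $n\in\{2i,2i+1\}$ and $1\leq j\leq k$. There is an $n$-play that satisfies
$\tau_j$ at time $n-1$, and on which $z_{j-1}$ and $z_j$ follow their strategies
from that time on. Indeed, under a partial binding an unbound agent can produce
the required phases, and under a total binding the formula imposes them. These
plays may depend on $j$, but each strategy prescribes the same tiles on all
$n$-plays. We can therefore combine the equalities along the obstruction. For all
$t\geq2i+3$ we obtain
\[
g(t)=f(i,t),\qquad (g(t),f(i+1,t))\in\mathit{Hor},\qquad
(g(t),g(t+1))\in\mathit{Ver}.
\]
Thus $f$ tiles the region $\{(i,t)\mid i\geq1,\ t\geq2i+3\}$, which contains
arbitrarily large squares.
\end{proof}

\begin{corollary}
Model checking the whole of \ATLsci{} is decidable on the game structures that
respect $\preceq$ if and only if $|\Ag|\leq2$ or $a\preceq b$ for all agents $a$
and $b$.
\end{corollary}

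\begin{proof}
The first case is Corollary~\ref{cor-two}. The second is the result
of~\cite{LMS15}, and it also follows from Corollary~\ref{cor-hier}; it covers the
case of a single agent. If $|\Ag|\geq3$ and $a\not\preceq b$, then
$\str{a}\str{b}p$ has an inversion.
\end{proof}

\section{Conclusion}

For deterministic game structures and strategies, the hierarchy required
in~\cite{BMM17} can be replaced with a decidable condition on the plays that the
strategy contexts allow. This makes the whole of \ATLsci{} decidable for two
agents, and it accounts for every decidable class of the form
$\mathcal{C}(P,\preceq)$.

Theorem~\ref{thm-exact} says nothing about classes that are defined by finer
properties of the game structure. In particular, Definition~\ref{def-ch} fixes
one listing for each coalition, so it does not capture hierarchies that change
along a play. Allowing ranks to depend on views would be a natural way to combine
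the two relaxations.

\begin{thebibliography}{99}\small

\bibitem{AHK02} R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time
temporal logic. \emph{J. ACM} 49(5), 2002.

\bibitem{BBDM22} F. Belardinelli, I. Boureanu, C. Dima and V. Malvone. Model
checking strategic abilities in information-sharing systems. arXiv:2204.08896,
2022.

\bibitem{BLMR17} F. Belardinelli, A. Lomuscio, A. Murano and S. Rubin.
Verification of broadcasting multi-agent systems against an epistemic strategy
logic. In \emph{IJCAI}, 2017.

\bibitem{Ber66} R. Berger. The undecidability of the domino problem.
\emph{Mem. Amer. Math. Soc.} 66, 1966.

\bibitem{BMM17} R. Berthon, B. Maubert and A. Murano. Decidability results for
ATL$^*$ with imperfect information and perfect recall. In \emph{AAMAS}, 2017.
arXiv:1805.12582.

\bibitem{BMMRV21} R. Berthon, B. Maubert, A. Murano, S. Rubin and M. Y. Vardi.
Strategy Logic with imperfect information. \emph{ACM Trans. Comput. Log.} 22(1),
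2021. arXiv:2003.04730.

\bibitem{BKP11} D. Berwanger, \L. Kaiser and B. Puchala. A perfect-information
construction for coordination in games. In \emph{FSTTCS}, 2011.

\bibitem{BMB18} D. Berwanger, A. B. Mathew and M. van den Bogaard. Hierarchical
information and the synthesis of distributed strategies. \emph{Acta Inform.}
55(8), 2018.

\bibitem{BG00} A. Blumensath and E. Gr\"adel. Automatic structures. In
\emph{LICS}, 2000.

\bibitem{BDJ98} H. L. Bodlaender, J. S. Deogun, K. Jansen, T. Kloks, D. Kratsch,
H. M\"uller and Zs. Tuza. Rankings of graphs. \emph{SIAM J. Discrete Math.}
11(1), 1998.

\bibitem{Dec99} R. Dechter. Bucket elimination: a unifying framework for
reasoning. \emph{Artif. Intell.} 113, 1999.

\bibitem{DT11} C. Dima and F. L. \c{T}iplea. Model-checking ATL under imperfect
information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

\bibitem{FS05} B. Finkbeiner and S. Schewe. Uniform distributed synthesis. In
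\emph{LICS}, 2005.

\bibitem{GPW18} J. Gutierrez, G. Perelli and M. Wooldridge. Imperfect information
in Reactive Modules games. \emph{Inf. Comput.} 261, 2018.

\bibitem{KV99} O. Kupferman and M. Y. Vardi. Church's problem revisited.
\emph{Bull. Symb. Log.} 5(2), 1999.

\bibitem{KV01} O. Kupferman and M. Y. Vardi. Synthesizing distributed systems. In
\emph{LICS}, 2001.

\bibitem{LM15} F. Laroussinie and N. Markey. Augmenting ATL with strategy
contexts. \emph{Inf. Comput.} 245, 2015.

\bibitem{LMS15} F. Laroussinie, N. Markey and A. Sangnier. ATL$_{sc}$ with partial
observation. In \emph{GandALF}, 2015. arXiv:1509.07208.

\bibitem{MS95} D. E. Muller and P. E. Schupp. Simulating alternating tree automata
by nondeterministic automata. \emph{Theor. Comput. Sci.} 141, 1995.

\bibitem{PR90} A. Pnueli and R. Rosner. Distributed reactive systems are hard to
synthesize. In \emph{FOCS}, 1990.

\bibitem{Rab69} M. O. Rabin. Decidability of second-order theories and automata on
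infinite trees. \emph{Trans. Amer. Math. Soc.} 141, 1969.

\end{thebibliography}
\end{document}
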